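# Learning Worst-Source Policies in Linear MDPs without Rectangularity via Agnostic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy shared by several source environments is naturally judged by its return in the worst source. For linear Markov decision processes, the existing offline guarantee concerns a $d$-rectangular relaxation of this criterion, whose optimal policy can forfeit almost all of the achievable return. We study the criterion itself, with simplex features, finitely many actions, arbitrary state spaces and independent data batches. We develop Promise-Based Pessimistic Value Iteration (PB-PEVI), which uses a classification oracle for a class of decision rules to compete with every Markov policy built from that class. For a fixed number of sources, it needs polynomially many arithmetic operations and oracle calls. With an exact oracle for a class of finite VC dimension, its error is $\widetilde O(n^{-1/2})$ whenever each source's data cover the comparator. The method extends to any union of a fixed number of rectangular sets. Conversely, every compact set of source mixtures that contains the sources either is equivalent to the $d$-rectangular relaxation or encodes agnostic classification. Such a set is therefore learnable independently of the state space if and only if it is equivalent to the relaxation or the rule class has finite VC dimension.

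## 1 Introduction

When hospitals combine longitudinal records to learn one treatment policy, each needs the policy to work for its own patients. If the $K$ sources are modeled as Markov decision processes (MDPs), this leads to the criterion $\min_kV_k^\pi$, the sequential form of group distributionally robust optimization (Sagawa et al., 2020). Xu et al. (2026) study this setting for offline data under a shared linear representation. They assess their applications by worst-source return. Their algorithm, GR-PEVI, optimizes a $d$-rectangular relaxation, in which an adversary may choose a different source for every stage and feature. They leave open whether uncertainty sets that couple the features can remain tractable.

The relaxation can lose almost the entire return (Example 1), but removing it raises two difficulties. First, the best action depends on what the trajectory has revealed about the source. Planning with a posterior over sources requires likelihood ratios between next-state distributions, and a linear MDP leaves these ratios unrestricted. Second, restricting the policy does not by itself give an efficient method. A list of $M$ decision rules generates $M^H$ policies over $H$ stages, and approximating the best Markov policy is NP-hard already for two sources (Proposition 8).

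We address both difficulties by giving the policy a small memory. It carries a vector of *promised* returns, one for each source. The promises that can be kept at a state form a convex set, and the values of any comparator lie in a convex function class of low complexity. A good promise function can therefore be fitted by concave maximization, using only ridge regression and weighted classification. We call the resulting method Promise-Based Pessimistic Value Iteration (PB-PEVI). It estimates no densities and never searches over sequences of rules.

Our main theorem covers any union of $J$ rectangular sets; the worst-source criterion has $J=K$. Given a classification oracle for a rule class $\Pi$, PB-PEVI matches every Markov policy built from $\Pi$, up to that policy's own estimation uncertainty and a tolerance $\varepsilon$. Its cost is polynomial apart from a factor $(JH/\varepsilon)^{O(J)}$ (Theorem 3). The sources may differ arbitrarily. For the worst-source criterion, each source only has to cover the comparator under its own dynamics (Corollary 4).

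We then show that the rule class and the oracle are both necessary. Consider any compact set of feature-wise source mixtures that contains the sources. If it omits even one assignment of sources to stages and features, then learning under it is at least as hard statistically as agnostic classification. Against unrestricted Markov policies on infinite state spaces, the objective of Xu et al. is thus the *only* learnable one in this family (Theorem 6). For each finite set that omits an assignment, and binary actions, the reductions in both directions are polynomial (Theorem 7).

### 1.1 Related Work

Robust dynamic programming relies on rectangularity (Iyengar, 2005; Wiesemann et al., 2013; Goyal and Grand-Clément, 2023). So do the guarantees for large state spaces of Liu and Xu (2024), Li et al. (2026) and Xu et al. (2026). Grand-Clément et al. (2024) characterize the uncertainty sets for which Bellman equations are valid, and note that failure of these equations does not exclude other methods. Theorem 6 is an information-theoretic statement about all learners. The connection between rectangularity and the use of new information goes back to Epstein and Schneider (2003).

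For known finite models with non-rectangular uncertainty, Li et al. (2023) give evaluation methods that are either inefficient or incur a non-rectangularity error. Li and Zhou (2026) reduce static model uncertainty on general spaces to a Bayes-adaptive problem, using known transition densities. Finite collections of tabular models are studied as multi-model or latent MDPs (Steimle et al., 2021; Kwon et al., 2021), where posteriors can be computed or estimated. They cannot be estimated in our setting.

The closest learning result for an unrelaxed criterion is that of Carranza and Athey (2025). They combine no-regret updates over sources with a policy-optimization oracle, for single-stage decisions. With several stages, their best-response step becomes a multi-model planning problem. To our knowledge, Theorem 3 is the first oracle-efficient guarantee for worst-source return in linear MDPs with source-dependent dynamics.

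Several ingredients are classical. Promised values come from dynamic contracts and repeated games (Spear and Srivastava, 1987; Abreu et al., 1990), and grids of weights from Lovejoy (1991). Imposing constraints only at sampled states follows de Farias and Van Roy (2004), and the pessimism penalty follows Jin et al. (2021). The new step is a convex class of promise functions that generalizes from samples and contains the penalized values of every comparator.

Section 2 gives the model and the algorithm, and Section 3 the guarantees and their converses. Section 4 treats clustered sources, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2 Model and Method

### 2.1 Multi-Source Linear MDP and Offline Data

Write $[m]=\{1,\dots,m\}$, $x^+=\max\{x,0\}$ and $\|x\|_M=(x^\top Mx)^{1/2}$. Let $\Delta^{m-1}$ be the probability simplex in $\mathbb R^m$, with vertices $e_i$.

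There are $K$ sources, $H\ge2$ stages and a finite action set $[A]$. The state space is $\mathcal S=\mathcal X\cup\mathcal S_0$, where $\mathcal X$ is any measurable space and $\mathcal S_0$ is finite. A known feature map $\phi:\mathcal S\times[A]\to\Delta^{d-1}$ does not depend on the action on $\mathcal S_0$, so decisions matter only on $\mathcal X$. Source $k$ has
$$
P_h^k(\cdot\mid s,a)=\sum_i\phi_i(s,a)\mu_{h,i}^k,\qquad r_h^k(s,a)=\sum_i\phi_i(s,a)\theta_{h,i}^k,
$$
with unknown probability measures $\mu_{h,i}^k$ and unknown $\theta_{h,i}^k\in[0,1]$.

Stage 1 represents enrollment. Each episode starts at $s_1\in\mathcal S_0$ with $\phi(s_1,\cdot)=e_1$, so $\mu_{1,1}^k$ is the population of source $k$ and $\theta_{1,1}^k$ is a baseline reward. A common fixed initial state is a special case. The components in use are indexed by the *nodes*
$$
\mathcal N=\{(1,1)\}\cup(\{2,\dots,H\}\times[d]).
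$$
The other stage-1 coordinates are ignored, and stage-1 quantities are evaluated only at $s_1$.

For each $(h,k)$ we observe a batch $\mathcal D_h^k$ of at most $n$ transitions $(\phi_\tau,r_\tau,s'_\tau)$. The batches are independent. Given the features in a batch, the pairs $(r_\tau,s'_\tau)$ are independent, $r_\tau\in[0,1]$ has mean $\phi_\tau^\top\theta_h^k$, and $s'_\tau\sim\sum_i\phi_{\tau,i}\mu_{h,i}^k$. Independent trajectories give such batches when split into $H$ folds.

For questions of learnability we use *component sampling*, in which each batch contains $N$ transitions with $\phi_\tau=e_i$ for each node $(h,i)$, so that $n=dN$. This removes coverage as an obstacle.

### 2.2 Robust Formulation and Learning Objective

An array $\alpha\in(\Delta^{K-1})^{\mathcal N}$ defines the MDP with components $\sum_k\alpha_v^k\mu_v^k$ and $\sum_k\alpha_v^k\theta_v^k$ at each node $v$. A policy may use past states, past actions and internal randomness. Let $V_\alpha^\pi$ be its expected return, and let $\mathbb E_\alpha^\pi$ be the corresponding expectation. For a set $\mathcal W$ of arrays, put
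$$
V_{\mathcal W}^\pi=\inf_{\alpha\in\mathcal W}V_\alpha^\pi .
$$

Source $k$ is the array with $\alpha_v=e_k$ at every node. These $K$ arrays form $\mathcal W_{\rm src}$, and $V_{\mathcal W_{\rm src}}^\pi=\min_kV_k^\pi$. The $d$-rectangular set of Xu et al. (2026) is $\mathcal W_{\rm rect}=(\Delta^{K-1})^{\mathcal N}$.

Call $\mathcal W$ *saturated* if it contains all $K^{|\mathcal N|}$ vertices of $\mathcal W_{\rm rect}$. Since $V_\alpha^\pi$ is affine in each $\alpha_v$, a saturated set gives every policy the same robust value as $\mathcal W_{\rm rect}$.

**Example 1.** Take two sources and one decision, at stage 2. Action 1 leads to an absorbing state with small reward $\eta>0$ in both sources. In source $k$, action 2 leads to an absorbing state $o_k$, whose reward is one in source $k$ and zero in the other. The worst-source returns of the two actions are $\eta(H-2)$ and $H-2$. The rectangular value of action 2 is zero, so the rectangular optimum takes action 1.

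Let $\Pi$ be a class of rules $\rho:\mathcal X\to[A]$. Let $\mathcal M(\Pi)$ contain the Markov policies whose decision kernel at each stage is a finite convex combination of rules in $\Pi$. The learned policy $\widehat\pi$ need not lie in this class. We measure it by
$$
\operatorname{SubOpt}(\widehat\pi)=\sup_{\pi\in\mathcal M(\Pi)}V_{\mathcal W}^\pi-V_{\mathcal W}^{\widehat\pi}.
$$
Define $\operatorname{VC}(\Pi)$ as the maximum over $a$ of the VC dimension of $\{\rho^{-1}(a):\rho\in\Pi\}$.

**Definition 1 (Classification oracle).** An $\varepsilon_0$-oracle receives a finitely supported distribution of pairs $(x,a)\in\mathcal X\times[A]$. It deterministically returns a rule $\widehat\rho$ from a fixed class $\Pi^+\supseteq\Pi$ such that
$$
\Pr\{\widehat\rho(x)=a\}\ge\sup_{\rho\in\Pi}\Pr\{\rho(x)=a\}-\varepsilon_0 .
$$
It is *exact* if $\varepsilon_0=0$ and $\Pi^+=\Pi$.

Let $G$ bound the number of restrictions of $\Pi^+$ to any $n$ points. For an exact oracle, Sauer's lemma gives $G\le(n+1)^{A\operatorname{VC}(\Pi)}$. We make the usual measurability assumptions on rule classes, the oracle and tie-breaking.

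### 2.3 Algorithm

Suppose that $\mathcal W$ is a union of $J$ rectangles,
$$
\mathcal W=\bigcup_{j=1}^J\mathcal W^j,\qquad \mathcal W^j=\prod_{v\in\mathcal N}\mathcal W_v^j, \tag{1}
$$
where each $\mathcal W_v^j\subset\Delta^{K-1}$ is a finite list. A polytope may be replaced by its vertices without changing robust values. Thus $\mathcal W_{\rm rect}$ has $J=1$ and $\mathcal W_{\rm src}$ has $J=K$. Fix $\varepsilon,\xi\in(0,1)$ and set
$$
\zeta=\log\frac{5JKH(G+1)}{\xi},\qquad \beta=40JdH\sqrt\zeta+4AdH\varepsilon_0\sqrt{JKn}. \tag{2}
$$

**Regression.** For bounded $g:\mathcal S\to\mathbb R$, let $\nu_{h,i}^k(g)=\theta_{h,i}^k+\int g\,d\mu_{h,i}^k$. Its ridge estimate is
$$
\widehat\nu_h^k(g)=(\Lambda_h^k)^{-1}\sum_{\tau\in\mathcal D_h^k}\phi_\tau\{r_\tau+g(s'_\tau)\},\qquad \Lambda_h^k=I_d+\sum_{\tau\in\mathcal D_h^k}\phi_\tau\phi_\tau^\top .
$$
Put
$$
(\mathbb B_{h,\alpha}g)(s,a)=\sum_i\phi_i(s,a)\sum_k\alpha_{h,i}^k\nu_{h,i}^k(g),
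$$
and define $\widehat{\mathbb B}_{h,\alpha}$ with $\widehat\nu$ in place of $\nu$. If $\mathcal W^j$ is the single source $k$, let $\gamma_h^j(s,a)=\|\phi(s,a)\|_{(\Lambda_h^k)^{-1}}$. Otherwise use the feature-wise width
$$
\gamma_h^j(s,a)=\sum_i\phi_i(s,a)\max_{w\in\mathcal W_{h,i}^j}\sum_kw^k\|e_i\|_{(\Lambda_h^k)^{-1}} .
$$
Write $\|g\|_h^2=\sum_k\sum_{\tau\in\mathcal D_h^k}g(s'_\tau)^2$.

**Menus and shortfalls.** Let $\mathcal B$ be the set of $b\in\Delta^{J-1}$ whose coordinates are multiples of $1/\lceil2JH^2/\varepsilon\rceil$. At each state the algorithm offers a *menu* of vectors $U_h(s,a,b)\in[0,H]^J$, indexed by $[A]\times\mathcal B$. Coordinate $j$ is a return that can be guaranteed in rectangle $j$. The shortfall of a promise $z\in\mathbb R^J$ is
$$
D_h(s,z)=\min_p\max_j\Big(z^j-\sum_{a,b}p(a,b)U_h^j(s,a,b)\Big)^+, \tag{3}
$$
where $p$ ranges over distributions on $[A]\times\mathcal B$. This is a linear program. Its value is convex in $z$ and 1-Lipschitz for the maximum norm.

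**Promise functions.** We discount features in proportion to their uncertainty:
$$
\kappa_h^j=\min\Big\{1,\frac{3\beta\gamma_h^j+\varepsilon/(2H)}{H}\Big\},\qquad \psi_h^j=(1-\kappa_h^j)\phi .
$$
For a rule class $\Pi'$, let $\mathcal F_h(\Pi')$ consist of all $f:\mathcal S\to\mathbb R^J$ of the form
$$
f^j=-H+2H\sum_{i=1}^du_{ji},\qquad u_{ji}\in\operatorname{conv}\Big(\{0\}\cup\{\psi_{h,i}^j(\cdot,\rho(\cdot)):\rho\in\Pi'\}\Big). \tag{4}
$$
Different pairs $(j,i)$ may use different rules. This makes linear optimization over the class a collection of classification problems. Set $\mathcal F_{H+1}=\{0\}$ and $D_{H+1}=0$.

The pessimistic value of playing $a$ and promising $f$ at the next state is
$$
Q_h^j(s,a;f)=\min_{\alpha\in\mathcal W^j}(\widehat{\mathbb B}_{h,\alpha}f^j)(s,a)-\gamma_h^j(s,a)\Big\{\beta+\|D_{h+1}(\cdot,f(\cdot))\|_h\Big\}. \tag{5}
$$
The minimum separates over features. The last term charges for promises that cannot be kept at the observed next states.

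**Lemma 1 (Fitting promises).** *For each $(h,s,a,b)$, at most $16J^2Kdn$ oracle calls suffice to compute $f_{h,s,a,b}\in\mathcal F_{h+1}(\Pi^+)$ with*
$$
b^\top Q_h(s,a;f_{h,s,a,b})\ge\sup_{f\in\mathcal F_{h+1}(\Pi)}b^\top Q_h(s,a;f)-\beta\,b^\top\gamma_h(s,a).
$$

**Algorithm 1: PB-PEVI.**

1. For $h=H,\dots,1$, define
$$U_h^j(s,a,b)=\min\{Q_h^j(s,a;f_{h,s,a,b}),H\}^+.$$
Store this menu at the next states of the stage-$(h-1)$ batches, or at $s_1$ when $h=1$.
2. To start an episode, draw $(a_1,b_1)$ from a distribution $p$ maximizing $\min_j\sum_{a,b}p(a,b)U_1^j(s_1,a,b)$, and play $a_1$.
3. On observing $s_{h+1}$, form the promise $z=f_{h,s_h,a_h,b_h}(s_{h+1})$. Compute the menu at $s_{h+1}$, draw $(a_{h+1},b_{h+1})$ from a distribution attaining $D_{h+1}(s_{h+1},z)$, and play $a_{h+1}$.

Computing a menu at a new state uses only the stored menus of the following stage, so the cost does not compound over stages.

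## 3 Theory

### 3.1 Validity and Completeness of the Menus

The analysis rests on two properties: the policy delivers what its menus state, and the menus nearly dominate every comparator.

**Lemma 2 (Validity and completeness).** *With probability at least $1-\xi$, both statements hold.*

*(i) For all $j$, $\alpha\in\mathcal W^j$ and $(a,b)$, the policy started with the draw $(a,b)$ has expected return at least $U_1^j(s_1,a,b)$ under $\alpha$.*

*(ii) For every $\pi\in\mathcal M(\Pi)$ there are a distribution $p$ and arrays $\alpha^j\in\mathcal W^j$ such that, for all $j$,*
$$
\sum_{a,b}p(a,b)U_1^j(s_1,a,b)\ge V_{\alpha^j}^\pi-6\beta\sum_{h=1}^H\mathbb E_{\alpha^j}^\pi\gamma_h^j(s_h,a_h)-\varepsilon .
$$

### 3.2 Suboptimality Upper Bound

**Theorem 3 (Suboptimality).** *Let $\mathcal W$ have the form (1), and let $\widehat\pi$ be the policy of Algorithm 1. With probability at least $1-\xi$, simultaneously for all $\pi\in\mathcal M(\Pi)$,*
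$$
V_{\mathcal W}^\pi-V_{\mathcal W}^{\widehat\pi}\le6\beta\max_{j\in[J]}\max_{\alpha\in\mathcal W^j}\sum_{h=1}^H\mathbb E_\alpha^\pi\gamma_h^j(s_h,a_h)+\varepsilon. \tag{6}
$$
*If each rectangle is a single array, (6) also holds for finite mixtures of policies in $\mathcal M(\Pi)$.*

*Training and running an episode require $\operatorname{poly}\cdot(JH/\varepsilon)^{O(J)}$ arithmetic operations, rule evaluations, oracle calls and linear programs of that size. Here $\operatorname{poly}$ is a fixed polynomial in $d,H,K,A,n$ and the total length of the lists in (1).*

For the worst-source criterion, an explicit rate follows from ordinary single-policy coverage.

**Assumption 1 (Source-wise coverage of $\pi$).** For some $c^\dagger>0$ and all $h,k$,
$$
\Lambda_h^k\succeq I_d+c^\dagger n\,\mathbb E_k^\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top].
$$

This involves only the true dynamics of source $k$. The coverage condition of Xu et al. ranges over all hybrid dynamics in the rectangular set.

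**Corollary 4 (Worst-source return).** *Run Algorithm 1 with $\mathcal W_{\rm src}$ and an exact oracle. With probability at least $1-\xi$, every finite mixture $\pi$ of policies in $\mathcal M(\Pi)$ that satisfies Assumption 1 obeys*
$$
\min_kV_k^\pi-\min_kV_k^{\widehat\pi}\le240Kd^{3/2}H^2\sqrt{\frac{\zeta}{c^\dagger n}}+\varepsilon,
$$
*where $\zeta=O\big(A\operatorname{VC}(\Pi)\log(n+1)+\log(KH/\xi)\big)$.*

Exact oracles run in polynomial time for explicit lists of treatment guidelines, for axis-aligned decision trees of fixed depth, and for all rules on a finite state space. For these classes and fixed $K$, the whole procedure has polynomial cost.

Component sampling satisfies Assumption 1 with $c^\dagger=1/d$. The next result therefore shows that the dependence on $n$ and $\operatorname{VC}(\Pi)$ is optimal up to logarithms.

**Proposition 5 (Lower bound).** *Let $K=d=A=2$, $\mathcal W=\mathcal W_{\rm src}$ and $\operatorname{VC}(\Pi)\ge2m$. Under component sampling, every learner has*
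$$
\mathbb E\operatorname{SubOpt}(\widehat\pi)\ge\frac{H-1}{16}\min\{1,\sqrt{m/N}\}
$$
*on some model.*

### 3.3 Characterization of Learnable Uncertainty Sets

Call $(\mathcal W,\Pi)$ *learnable* if, for all $\varepsilon,\xi\in(0,1)$, some learner with a finite number $N$ of draws per component attains $\operatorname{SubOpt}\le\varepsilon$ with probability at least $1-\xi$. The same $N$ must work for every choice of $\mathcal S_0$, $\phi$, $\mu$ and $\theta$ in Section 2.1. Computation is unrestricted.

**Theorem 6 (Dichotomy).** *Let $K,d,H,A\ge2$, and let $\mathcal W$ be compact with $\mathcal W_{\rm src}\subseteq\mathcal W\subseteq\mathcal W_{\rm rect}$. Then $(\mathcal W,\Pi)$ is learnable if and only if $\mathcal W$ is saturated or $\operatorname{VC}(\Pi)<\infty$.*

No convexity is assumed. The theorem covers weights shared across features, weights shared across stages, and limits on how often the source may change. Any such restriction that excludes a vertex makes it impossible to compete with all Markov policies on an infinite state space.

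### 3.4 Computational Equivalence

An *agnostic learner* for $\Pi$ receives examples from an arbitrary labeled distribution. With probability at least $1-\xi$, it returns a classifier whose error is within $\varepsilon$ of the best rule in $\Pi$. The classifier need not belong to $\Pi$.

**Theorem 7 (Equivalence with classification).** *Let $A=2$, let $\Pi_m$ be rule classes on $\{0,1\}^m$, and use component sampling.*

*(i) Suppose that $\Pi_m$ has a polynomial-time agnostic learner returning Boolean circuits. For fixed $J$, every set of the form (1) can then be learned with samples and operations, counted as in Theorem 3, polynomial in $m,d,H,K,1/\varepsilon,\log(1/\xi)$ and the list lengths.*

*(ii) Fix $K,d,H\ge2$ and a finite unsaturated $\mathcal W\supseteq\mathcal W_{\rm src}$. Any learner for $(\mathcal W,\Pi_m)$ yields an agnostic learner for $\Pi_m$, using $O(\varepsilon^{-2})$ calls at accuracy $\Theta(\varepsilon)$ and polynomially many further operations and policy executions.*

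Part (i) depends on allowing the output to have memory, even though the comparators have none.

**Proposition 8 (Markov outputs are intractable).** *Fix $\eta\in(0,1/2)$. For two explicitly given finite sources with four actions, it is NP-hard to distinguish the following cases: some deterministic Markov policy has worst-source return $1$; every mixture of Markov policies has worst-source return at most $1/2+\eta$.*

In the first case PB-PEVI attains return $1-\eta$ with high probability at polynomial cost. It matches a Markov policy that it could not efficiently find.

## 4 Cluster-Level Extension

When there are many sources, the exponent can be reduced by relaxing only within groups of similar sources. Partition $[K]$ into clusters $\mathcal C_1,\dots,\mathcal C_J$ and take $\mathcal W_v^j=\{e_k:k\in\mathcal C_j\}$. Define
$$
\Delta_h=\max_j\max_{k,k'\in\mathcal C_j}\ \sup_{g:\mathcal S\to[0,H-h]}\|\nu_h^k(g)-\nu_h^{k'}(g)\|_\infty .
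$$

**Corollary 9 (Cluster-level suboptimality).** *With probability at least $1-\xi$, for every $\pi\in\mathcal M(\Pi)$, the difference $\min_kV_k^\pi-\min_kV_k^{\widehat\pi}$ is at most the right side of (6) plus $\sum_h\Delta_h$. For a fixed number of clusters, the cost is polynomial in $K$.*

Differences between clusters cause no approximation error. One cluster gives the objective of Xu et al., and singleton clusters give the worst-source objective.

## 5 Discussion

Rectangularity has a statistical role in multi-source linear MDPs as well as a computational one. Once the sources used at different nodes are coupled, it can become valuable to infer the source from the state, and that is a classification problem. For a fixed number of rectangles, solving this classification problem is enough to solve the sequential one.

The results have several limitations. The cost is exponential in $J$, and the policy calls the oracle during deployment. We require finite actions and independent batches, whereas Xu et al. allow compact actions and adaptive collection. Our error grows linearly in $J$, and we have not optimized its dependence on $J$, $d$ or $H$. The contribution is theoretical, and practical performance remains to be studied.

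# Supplementary Material

## S1 Proofs

We use two published tools, in addition to textbook results from Shalev-Shwartz and Ben-David (2014).

* **Online gradient descent** (Zinkevich, 2003). On a compact convex set of diameter at most $D$, with convex losses whose subgradients have norm at most $L$, projected steps of size $D/(L\sqrt T)$ give average regret at most $DL/\sqrt T$.
* **Vector contraction** (Maurer, 2016). If each $\chi_\tau:\mathbb R^J\to\mathbb R$ is $L$-Lipschitz in Euclidean norm, then for any bounded set of arrays $z$ and independent uniform signs,
$$
\mathbb E\sup_z\sum_\tau\sigma_\tau\chi_\tau(z_\tau)\le\sqrt2L\,\mathbb E\sup_z\sum_{\tau,j}\sigma_{\tau j}z_\tau^j .
$$

We also record two regression inequalities. For $\alpha\in\mathcal W^j$, put $\phi^k=(\alpha_{h,i}^k\phi_i(s,a))_i$. Then $\mathbb B_{h,\alpha}g=\sum_k(\phi^k)^\top\nu_h^k(g)$, and the triangle inequality gives $\sum_k\|\phi^k\|_{(\Lambda_h^k)^{-1}}\le\gamma_h^j(s,a)$. By Cauchy–Schwarz, pointwise in $(s,a)$,
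$$
|\widehat{\mathbb B}_{h,\alpha}g-\mathbb B_{h,\alpha}g|\le\gamma_h^j\max_k\|\widehat\nu_h^k(g)-\nu_h^k(g)\|_{\Lambda_h^k}. \tag{S1}
$$
Since $\sum_\tau\phi_\tau\phi_\tau^\top\preceq\Lambda_h^k$, we have $\|\sum_\tau c_\tau\phi_\tau\|_{(\Lambda_h^k)^{-1}}\le\|c\|_2$ for all $c$. Hence
$$
|\widehat{\mathbb B}_{h,\alpha}g-\widehat{\mathbb B}_{h,\alpha}g'|\le\gamma_h^j\|g-g'\|_h. \tag{S2}
$$

### S1.1 Proof of Lemma 1

The case $h=H$ is trivial. For $h<H$, the objective depends on $f$ only through the array $z=(f(s'_\tau))_\tau$ of values at the stage-$h$ next states. Call it $F(z)$.

The first term of (5) is a minimum of affine functions. The shortfall term is the Euclidean norm of a vector of nonnegative convex functions, and is therefore convex. Thus $F$ is concave. By (S2) and the Lipschitz property of (3), it is $L$-Lipschitz with $L=2b^\top\gamma_h(s,a)$. All arrays arising from (4) lie in the box with sides $[-H,-H+2dH]$, whose diameter is at most $R=2dH\sqrt{JKn}$.

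*Linear optimization.* Maximizing $\langle c,z\rangle$ over (4) separates over $(j,i)$. For one such pair, give $(s'_\tau,a)$ the weight
$$
c_\tau^j\psi_{h+1,i}^j(s'_\tau,a)-\min_{a'}c_\tau^j\psi_{h+1,i}^j(s'_\tau,a').
$$
These weights are nonnegative, vanish on $\mathcal S_0$, and sum to at most $A\|c^j\|_1$. Normalize them and call the oracle; if all vanish, any rule will do. Keep the better of the returned rule and the zero function.

This loses at most $A\varepsilon_0\|c^j\|_1$ relative to $\Pi$. Summing over $(j,i)$ and multiplying by $2H$, we obtain an element of $\mathcal F_{h+1}(\Pi^+)$ within $A\varepsilon_0R\|c\|_2$ of the supremum over $\mathcal F_{h+1}(\Pi)$.

*Concave optimization.* We use a primal–dual splitting of the kind in Asgari and Neely (2022), for $T=16JKn$ rounds. In round $t$:

* $y_t$ is chosen in the box by online gradient ascent for the payoffs $F(y)-\langle c_t,y\rangle$;
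* $c_t$ is chosen in the ball of radius $L$ by online gradient descent for the losses $\langle c,z_t-y_t\rangle$;
* $z_t$ is the output of the linear step for $c_t$.

Both online updates use only earlier rounds, and each has average regret at most $2LR/\sqrt T$. Let bars denote averages, and let $z^*$ come from $\mathcal F_{h+1}(\Pi)$. Then
$$
\begin{aligned}
T^{-1}\sum_t\{F(y_t)-\langle c_t,y_t\rangle\}&\ge F(z^*)-\langle\bar c,z^*\rangle-2LR/\sqrt T,\\
T^{-1}\sum_t\langle c_t,z_t\rangle&\ge\langle\bar c,z^*\rangle-A\varepsilon_0LR,\\
T^{-1}\sum_t\langle c_t,z_t-y_t\rangle&\le-L\|\bar z-\bar y\|_2+2LR/\sqrt T .
\end{aligned}
$$
Combining these with concavity gives
$$
F(\bar z)\ge F(\bar y)-L\|\bar z-\bar y\|_2\ge F(z^*)-LR\big(4/\sqrt T+A\varepsilon_0\big).
$$
The loss equals $(4dH+4AdH\varepsilon_0\sqrt{JKn})\,b^\top\gamma_h\le\beta\,b^\top\gamma_h$. Return the average of the $T$ promise functions. Each round makes at most $Jd$ oracle calls. ∎

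### S1.2 Proof of Lemma 2

For $f\in\mathcal F_{h+1}(\Pi^+)$, define the part of the promise that can be kept:
$$
g_f^j(s)=\max\{f^j(s)-D_{h+1}(s,f(s)),-H\}.
$$
Menus lie in $[0,H]^J$ and $f^j\ge-H$. Therefore
$$
g_f^j\in[-H,H],\qquad |g_f^j-f^j|\le D_{h+1}(\cdot,f(\cdot)). \tag{S3}
$$

**Lemma S1.** *With probability at least $1-\xi$, for all $h,k,j$ and $f\in\mathcal F_{h+1}(\Pi^+)$,*
$$
\|\widehat\nu_h^k(g_f^j)-\nu_h^k(g_f^j)\|_{\Lambda_h^k}\le\beta .
$$

*Proof.* Fix $h,k,j$. Condition on all later batches and on the features in $\mathcal D_h^k$. This fixes $D_{h+1}$, the promise class and $\Lambda=\Lambda_h^k$. With residuals $e_\tau(g)=r_\tau+g(s'_\tau)-\phi_\tau^\top\nu_h^k(g)$, we have
$$
\widehat\nu_h^k(g)-\nu_h^k(g)=\Lambda^{-1}\Big\{\sum_\tau\phi_\tau e_\tau(g)-\nu_h^k(g)\Big\}.
$$
By (S3), the second term contributes at most $2H\sqrt d$ in $\Lambda$-norm.

Take a $1/2$-net of the unit sphere with at most $5^d$ points. For $u$ in the net, put $c_\tau=u^\top\Lambda^{-1/2}\phi_\tau$, so that $\|c\|_2\le1$, and let
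$$
Z_u=\sup_f\sum_\tau c_\tau e_\tau(g_f^j).
$$
The first term contributes at most $2\max_uZ_u$. Changing one outcome changes $Z_u$ by at most $3H|c_\tau|$. McDiarmid's inequality gives $Z_u\le\mathbb EZ_u+3H\sqrt{t/2}$ with probability at least $1-e^{-t}$.

The reward residual is centered and does not depend on $f$. The map from $f(s)$ to $g_f^j(s)$ is 2-Lipschitz. Symmetrization and vector contraction, applied to the arrays $c_\tau f(s'_\tau)$, yield
$$
\mathbb EZ_u\le4\sqrt2\,\mathbb E\sup_f\sum_{\tau,j'}\sigma_{\tau j'}c_\tau f^{j'}(s'_\tau).
$$
By (4), the supremum splits into a centered term and $Jd$ suprema, each multiplied by $2H$. Each ranges over the convex hull of at most $G+1$ vectors of Euclidean norm at most one. Massart's lemma bounds its expectation by $\sqrt{2\log(G+1)}$. Hence $\mathbb EZ_u\le16JdH\sqrt\zeta$.

Take $t=\log(5^dJKH/\xi)\le d\zeta$ and a union bound over $u,h,k,j$. The total is at most
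$$
2H\sqrt d+32JdH\sqrt\zeta+6H\sqrt{d\zeta/2}\le40JdH\sqrt\zeta\le\beta .\qquad∎
$$

We work on this event from now on.

**Part (i).** Fix $j$ and $\alpha\in\mathcal W^j$. Let $W_h(s,a,b)\in[0,H]$ be the policy's expected remaining return under $\alpha$ after drawing $(a,b)$ at state $s$. We prove $W_h\ge U_h^j$ by backward induction.

Write $f=f_{h,s,a,b}$. By step 3 of the algorithm and the induction hypothesis, the expected return from a next state $s'$ is at least $g_f^j(s')$. For $h=H$, both are zero. By (S1), (S2) and (S3),
$$
\begin{aligned}
W_h(s,a,b)&\ge\mathbb B_{h,\alpha}g_f^j\ \ge\ \widehat{\mathbb B}_{h,\alpha}g_f^j-\beta\gamma_h^j\\
&\ge\widehat{\mathbb B}_{h,\alpha}f^j-\gamma_h^j\{\beta+\|D_{h+1}(\cdot,f(\cdot))\|_h\}\ \ge\ Q_h^j(s,a;f).
\end{aligned}
$$
Since $W_h\ge0$, the claim follows. Since $W_h\le H$, the upper clipping is inactive, so
$$
U_h(s,a,b)\ge Q_h(s,a;f_{h,s,a,b})\quad\text{coordinatewise}. \tag{S4}
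$$

**Part (ii).** Fix $\pi\in\mathcal M(\Pi)$ and put $\varepsilon'=\varepsilon/(2H)$. Starting from $\widetilde V_{H+1}=0$, define
$$
\begin{aligned}
\overline Q_h^j&=\min_{\alpha\in\mathcal W^j}\mathbb B_{h,\alpha}\widetilde V_{h+1}^j=\phi^\top w_h^j,\\
\widetilde Q_h^j&=\overline Q_h^j-\kappa_h^j(H+\overline Q_h^j),\\
\widetilde V_h^j(s)&=\sum_a\pi_h(a\mid s)\widetilde Q_h^j(s,a).
\end{aligned}
$$
Here $w_h^j$ collects the feature-wise minima. Their minimizers do not depend on $(s,a)$ and together form an array $\alpha^j\in\mathcal W^j$.

By induction, all these quantities lie in $[-H,H-h+1]$. Since the features sum to one,
$$
\widetilde Q_h^j=-H+\sum_i(H+w_{h,i}^j)\psi_{h,i}^j,\qquad 0\le H+w_{h,i}^j\le2H .
$$
It follows that $\widetilde V_h\in\mathcal F_h(\Pi)$.

We claim that $D_h(s,\widetilde V_h(s))=0$ for all $h$ and $s$. Assume this at stage $h+1$. For $f=\widetilde V_{h+1}$, the shortfall term in (5) vanishes and $g_f^j=f^j$. Lemma S1 and (S1) give $Q_h^j(s,a;f)\ge\overline Q_h^j(s,a)-2\beta\gamma_h^j(s,a)$.

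Fix $(s,a)$ and set $y^j=\overline Q_h^j(s,a)-3\beta\gamma_h^j(s,a)$. Lemma 1 and (S4) imply
$$
b^\top U_h(s,a,b)\ge b^\top y\qquad\text{for all }b\in\mathcal B .
$$
Let $I=\{j:y^j>0\}$. For every probability vector $\lambda$ supported on $I$, some $b\in\mathcal B$ supported on $I$ has $\|b-\lambda\|_1\le\varepsilon'/H$. For $j\in I$ we have $|U_h^j-y^j|\le H$. Thus $\lambda^\top\{U_h(s,a,b)-y\}\ge-\varepsilon'$.

The minimax theorem now gives a distribution $p_a$ on $\mathcal B$ with
$$
\sum_bp_a(b)U_h^j(s,a,b)\ge(y^j-\varepsilon')^+\qquad\text{for all }j .
$$
The positive part, and the coordinates outside $I$, follow from $U_h\ge0$.

Moreover, $\widetilde Q_h^j(s,a)\le(y^j-\varepsilon')^+$. If $\overline Q_h^j\le0$ or $\kappa_h^j=1$, the left side is nonpositive. Otherwise it is at most $\overline Q_h^j-H\kappa_h^j=y^j-\varepsilon'$. The distribution $p(a,b)=\pi_h(a\mid s)p_a(b)$ therefore proves the claim.

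Finally,
$$
\widetilde Q_h^j\ge\overline Q_h^j-2H\kappa_h^j\ge\mathbb B_{h,\alpha^j}\widetilde V_{h+1}^j-6\beta\gamma_h^j-2\varepsilon' .
$$
Unrolling this under $\pi$ and $\alpha^j$ gives
$$
\widetilde V_1^j(s_1)\ge V_{\alpha^j}^\pi-6\beta\sum_h\mathbb E_{\alpha^j}^\pi\gamma_h^j(s_h,a_h)-\varepsilon .
$$
Together with $D_1(s_1,\widetilde V_1(s_1))=0$, this proves (ii). ∎

### S1.3 Proofs of Theorem 3 and Corollary 4

By Lemma 2(i), $V_{\mathcal W}^{\widehat\pi}$ is at least the optimum in step 2 of the algorithm. Lemma 2(ii) bounds this optimum from below and gives (6). If the rectangles are singletons, $\alpha^j$ does not depend on $\pi$. Averaging the inequalities in Lemma 2(ii) then proves the statement for mixtures.

Training and one episode require menus at no more than $H(Kn+1)$ states. Each menu uses Lemma 1 at most $A|\mathcal B|$ times, and $|\mathcal B|\le(\lceil2JH^2/\varepsilon\rceil+1)^J$. A supergradient of $F$ requires ridge regressions, feature-wise minima and dual solutions of at most $Kn$ programs (3). This gives the stated cost.

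For Corollary 4, put $\Sigma=\mathbb E_k^\pi[\phi\phi^\top]$ at stage $h$. Jensen's inequality and Assumption 1 give
$$
\mathbb E_k^\pi\gamma_h^k\le\sqrt{\operatorname{tr}\{(\Lambda_h^k)^{-1}\Sigma\}}\le\sqrt{d/(c^\dagger n)} .
$$
Substitute this into (6). ∎

Under component sampling, $\gamma_h^j\le N^{-1/2}$ and $n=dN$. Theorem 3 then gives a bound used below:
$$
\operatorname{SubOpt}(\widehat\pi)\le240JdH^2\sqrt{\zeta/N}+24AdH^2\varepsilon_0\sqrt{JKd}+\varepsilon. \tag{S5}
$$

### S1.4 Proof of Proposition 5

We use Assouad's method. Take shattered points $x_1,x'_1,\dots,x_m,x'_m$, independent uniform signs $\sigma_l$, and $\eta=\frac14\min\{1,\sqrt{m/N}\}$. At stage 1 the reward is zero. Source 1 puts masses $(1+\sigma_l\eta)/(2m)$ on $x_l$ and $(1-\sigma_l\eta)/(2m)$ on $x'_l$, and source 2 swaps them.

Let $\phi(x,a)=e_a$. At stages $h\ge2$, component $i$ pays $\mathbf 1\{i=k\}$ in source $k$ and leads to an auxiliary state with feature $e_i$. The return in source $k$ is then $(H-1)\Pr_k(a_2=k)$. Some rule in $\Pi$ earns $(H-1)(1+\eta)/2$ in both sources.

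If the learned policy takes action 1 at $x$ with probability $q(x)$, its average return over the two sources is
$$
(H-1)\Big[\frac12+\frac{\eta}{2m}\sum_l\sigma_l\{q(x_l)-q(x'_l)\}\Big].
$$
Only $2N$ observations depend on the signs. Flipping $\sigma_l$ changes the law of each by KL divergence $(\eta/m)\log\frac{1+\eta}{1-\eta}\le4\eta^2/m$. By Pinsker's inequality, the two data laws are within total variation $2\eta\sqrt{N/m}\le1/2$.

Hence $\mathbb E[\sigma_l\{q(x_l)-q(x'_l)\}]\le1/2$. The worst-source return is at most the average, so the expected suboptimality is at least $(H-1)\eta/4$ for some choice of signs. ∎

### S1.5 Embedding Classification in an Unsaturated Set

Let $P_1,P_2$ be distributions on $\mathcal X$. For a possibly randomized rule, write $q=(q_1,q_2)$ for its probabilities of choosing action 1 under $P_1$ and $P_2$.

**Lemma S2.** *Let $\mathcal W$ be as in Theorem 6 and unsaturated. There is a constant $C=C(\mathcal W)$ such that, for each $\eta\in(0,1)$, some $\varepsilon_\eta>0$ has the following property. For every $t\in[0,1]^2$ and all $P_1,P_2$, there is a model such that:*

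1. *Its features and rewards do not depend on $P_1,P_2$, and each component can be sampled with at most one draw from $P_1$ or $P_2$.*
2. *Every policy $\pi$ induces a randomized rule, which does not depend on $P_1,P_2$. Write $q(\pi)$ for its rates.*
3. *If a rule $\rho$, used at every stage, has $\|q(\rho)-t\|_\infty\le\eta$, and $V_{\mathcal W}^\pi\ge V_{\mathcal W}^\rho-\varepsilon_\eta$, then*
$$
q_1(\pi)\ge t_1-C\eta,\qquad q_2(\pi)\le t_2+C\eta .
$$

*If $\mathcal W$ is finite, $\varepsilon_\eta$ can be taken proportional to $\eta$.*

*Proof.* **Step 1: a missing pattern.** A *pattern* is a set $T\subseteq\mathcal N$ with a map $\sigma:T\to[K]$. It is *realized* if some $\alpha\in\mathcal W$ has $\alpha_v=e_{\sigma(v)}$ for all $v\in T$. An unrealized pattern exists because $\mathcal W$ is unsaturated. Every one-node pattern is realized by a source. We choose an unrealized pattern and nodes $u,u'\in T$, with $u'$ at a later stage than $u$.

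*Case 1.* Some minimal unrealized pattern meets two stages. Take it, with any such $u,u'$.

*Case 2.* Every minimal unrealized pattern lies in one stage. Take one, $T_0$. It has at least two nodes, so its stage is at least 2. Choose $u'\in T_0$, let $u=(1,1)$, and extend the pattern to $T=T_0\cup\{u\}$ with $\sigma(u)\ne\sigma(u')$.

In both cases the restriction to $T\setminus\{u'\}$ is realized. In Case 1 this is minimality. In Case 2, it would otherwise contain a minimal unrealized pattern lying in one stage. Such a pattern would be contained in $\{u\}$ or in $T_0\setminus\{u'\}$, both of which are realized.

Let $h$ be the stage of $u$ and $\ell$ the feature index of $u'$. For $v\in T$, put $y_v(\alpha)=1-\alpha_v^{\sigma(v)}$. Let $p_v=1$ at stage 1 and $p_v=1/d$ otherwise. Define
$$
X=p_uy_u,\qquad E=\sum_{\substack{v\in T\setminus\{u\}\\ \text{stage}(v)\le h}}p_vy_v,
$$
$$
Y=\sum_{\substack{(h',\ell)\in T\\h'>h}}y_{(h',\ell)},\qquad Y'=\frac1{d-1}\sum_{\substack{(h',i)\in T\\h'>h,\ i\ne\ell}}y_{(h',i)},
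$$
and
$$
\Phi=E+XY+(1-X)Y'\ge0 .
$$
The zero set of $\Phi$ in $\mathcal W$ is the union of the compact sets
$$
Z_1=\{\Phi=0,\ X=0\},\qquad Z_2=\{\Phi=0,\ Y=0\}.
$$

On $Z_1$ we have $E=Y'=0$. Since $T$ is unrealized, $Y>0$ on $Z_1$, and hence $X>0$ on $Z_2$.

Both sets are nonempty. An array realizing $T\setminus\{u'\}$ lies in $Z_1$. In Case 1, an array realizing $T\setminus\{u\}$ lies in $Z_2$. In Case 2, the source $\sigma(u')$ has $X=1$ and $E=Y=0$, so it lies in $Z_2$. By compactness,
$$
c=\tfrac12\min_{Z_1}Y>0,\qquad x_0=\min_{Z_2}X>0 .
$$

**Step 2: balancing the two sets.** For $q\in[0,1]^2$, write $\bar q=(1-X)q_1+Xq_2$. Define
$$
\lambda_t=\max_{\alpha\in Z_2}\frac{c(1+t_1)-(1-\bar t)(Y'+c)}{X},
$$
$$
\Psi_t(\alpha,q)=\lambda_tX+\bar qY+(1-\bar q)(Y'+c).
$$
Then $\Psi_t(\alpha,t)\ge c(1+t_1)$ on $Z_1\cup Z_2$. Equality holds at a minimizer $\alpha^{(1)}$ of $Y$ on $Z_1$, and at a maximizer $\alpha^{(2)}$ in the definition of $\lambda_t$.

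The function $\Psi_t(\alpha,t)-c(1+t_1)$ is continuous on $\mathcal W\times[0,1]^2$; let $M$ bound its absolute value. The set where it is at most $-\eta$ is compact and does not meet $\{\Phi=0\}$. So $\Phi\ge\varphi$ on that set, for some $\varphi>0$. Choose $\delta\in(0,1)$ with
$$
(1-\delta)\varphi\ge\delta M,\qquad (1-\delta)c\ge\delta\max_t|\lambda_t| .
$$
For all $\alpha\in\mathcal W$ and all $t$, it follows that
$$
(1-\delta)\Phi(\alpha)+\delta\Psi_t(\alpha,t)\ge\delta\{c(1+t_1)-\eta\}. \tag{S6}
$$
If $\mathcal W$ is finite, take $\varphi$ to be the least positive value of $\Phi$, or $1$ if there is none. Then $\delta$ does not depend on $\eta$.

**Step 3: the model.** Add auxiliary states $o,o_1,o_2$. The feature vector is uniform on $[d]$ at $o$, equals $e_\ell$ at $o_1$, and is uniform on $[d]\setminus\{\ell\}$ at $o_2$. At $x\in\mathcal X$, action 1 has the features of $o_1$ and every other action has those of $o_2$.

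The transitions are as follows.

* Before stage $h$, every component leads to $o$.
* At stage $h$, the component of node $u$ in a source $k\ne\sigma(u)$ leads to $o_2$ with probability $1-\delta$, and otherwise to a draw from $P_2$.
* Every other stage-$h$ component leads to $o_1$ with probability $1-\delta$, and otherwise to a draw from $P_1$.
* After stage $h$, coordinate $\ell$ leads to $o_1$ and all other coordinates lead to $o_2$.

In source $k$, rewards are zero apart from these contributions.

* Each $v\in T\setminus\{u\}$ pays $\mathbf 1\{k\ne\sigma(v)\}$, multiplied by $1-\delta$ if its stage is at most $h$.
* Node $u$ pays $\{(1-\delta)c+\delta\lambda_t\}\mathbf 1\{k\ne\sigma(u)\}$.
* Each node $(h+1,i)$ with $i\ne\ell$ pays an additional $c$.

All rewards lie in $[0,H]$, and we divide them by $H$.

A policy makes one relevant decision, after seeing $s_1,o,\dots,o,x$. This decision is its induced rule.

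Before division by $H$, the first $h$ stages yield $(1-\delta)(E+cX)+\delta\lambda_tX$. The branch containing $o_2$ and $P_2$ has probability $X$. The remaining return is $Y$ from $o_1$ and $Y'+c$ from $o_2$. Adding these contributions gives
$$
HV_\alpha^\pi=(1-\delta)\{c+\Phi(\alpha)\}+\delta\Psi_t(\alpha,q(\pi)). \tag{S7}
$$

**Step 4: reading off the classifier.** Set $\varepsilon_\eta=\delta\eta/H$. The function $\Psi_t(\alpha,\cdot)$ is $2H$-Lipschitz in the maximum norm. Under the hypotheses of property 3, (S6) and (S7) imply, for $q=q(\pi)$ and every $\alpha\in Z_1\cup Z_2$,
$$
\Psi_t(\alpha,q)\ge c(1+t_1)-(2H+2)\eta\ge c(1+t_1)-3H\eta .
$$
At $\alpha^{(1)}$ the left side is $c(1+q_1)$, so $q_1\ge t_1-3H\eta/c$. At $\alpha^{(2)}$ the inequality reads $(\bar q-\bar t)(Y'+c)\le3H\eta$. There,
$$
X(q_2-t_2)=(\bar q-\bar t)-(1-X)(q_1-t_1)\le6H\eta/c .
$$
Property 3 follows with $C=6H/(cx_0)$. ∎

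### S1.6 Proofs of Theorems 6 and 7

**Necessity in Theorem 6, and Theorem 7(ii).** Suppose $\mathcal W$ is unsaturated and $(\mathcal W,\Pi)$ is learnable. Relabel the actions so that action 1 attains $\operatorname{VC}(\Pi)$. View a rule as predicting label 1 when it chooses action 1, and label 2 otherwise.

Given a distribution on $\mathcal X\times\{1,2\}$, let $P_1,P_2$ be its class-conditional laws. A rule with rates $q$ has error $\Pr(1)(1-q_1)+\Pr(2)q_2$.

If either label has probability below $\eta$, a constant classifier has error below $\eta$. Otherwise, $O(\{N'+\log(1/\xi)\}/\eta)$ examples contain $N'$ draws from each $P_i$ with probability at least $1-\xi$. We can then simulate component sampling in the models of Lemma S2.

Run the learner at accuracy $\varepsilon_\eta$ for every $t$ in an $\eta$-grid of $[0,1]^2$, skipping the runs if too few examples are available. Fix a rule $\rho\in\Pi$ whose error is within $\eta$ of the infimum. Some grid point is within $\eta$ of $q(\rho)$. When that run succeeds, Lemma S2 shows that its induced rule has excess error at most $(C+2)\eta$.

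By Markov's inequality, fixing the random seed of an induced rule raises its error by at most $\eta$ with probability at least $\eta/2$. Try $O(\eta^{-1}\log(1/\xi))$ seeds for each run. Select among the resulting classifiers and the two constants on fresh data. Hoeffding's inequality gives excess error $O(\eta)$ with failure probability $O(\xi)$.

Thus the binary class is agnostically learnable. By the no-free-lunch theorem, $\operatorname{VC}(\Pi)<\infty$. For finite $\mathcal W$ we have $\varepsilon_\eta=\Theta(\eta)$, which proves Theorem 7(ii).

**Sufficiency of finite VC dimension.** Suppose $\max_v\|\alpha_v-\alpha'_v\|_1\le\varepsilon/H^2$. Replacing the weights at one stage changes the return of any policy by at most $\varepsilon/H$. Hence $|V_\alpha^\pi-V_{\alpha'}^\pi|\le\varepsilon$.

Choose a finite net in $\mathcal W$ at this resolution. Apply Algorithm 1 to its points as singleton rectangles, with an exact oracle. Since $\zeta=O(\log N)$, the first term of (S5) tends to zero uniformly over models. Passing from the net to $\mathcal W$ costs at most $\varepsilon$.

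**Sufficiency of saturation.** This is essentially the setting of Xu et al. (2026). Their Proposition 1 shows that the robust value of a Markov policy satisfies the Bellman recursion with backup $\sum_i\phi_i\min_k\nu_{h,i}^k(\cdot)$.

Run value iteration with this backup, replacing each $\nu_{h,i}^k(\widehat V_{h+1})$ by its sample mean. The continuation value is independent of the current batch. By Hoeffding's inequality, with probability at least $1-\xi$ all these means have error at most $e=H\sqrt{\log(2KHd/\xi)/(2N)}$.

Backward induction shows that every Markov policy has robust value at most $\widehat V_1(s_1)+He$, and that the greedy policy has robust value at least $\widehat V_1(s_1)-He$. This completes Theorem 6.

**Theorem 7(i).** We build an $\varepsilon_0$-oracle whose output size does not depend on $n$. Every query has support of size at most $2Kn$. Round its probabilities to multiples of $1/q$, where $q=O(Kn/\varepsilon_0)$ is a power of two, changing the distribution by at most $\varepsilon_0/3$ in total variation. There are at most $2^{(m+1)q}$ rounded queries.

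Run the agnostic learner on samples from the rounded query, with accuracy $\varepsilon_0/3$ and confidence $1/2$. Repeat $(m+1)q+\lceil\log_2(1/\xi)\rceil$ times, and keep the most accurate circuit on that query. As in Adleman (1978), fix the same random bits for all queries. By a union bound, with probability at least $1-\xi$ this gives a deterministic $\varepsilon_0$-oracle for all queries of the required size.

Each output is a circuit of size $\operatorname{poly}(m,1/\varepsilon_0)$. Efficient agnostic learnability also forces $\operatorname{VC}(\Pi_m)\le\operatorname{poly}(m)$. Taking $\Pi^+$ to be $\Pi_m$ together with these circuits gives
$$
\log G\le\operatorname{poly}(m,1/\varepsilon_0)\log(n+1).
$$
In (S5), first choose an inverse-polynomial $\varepsilon_0$ that makes the second term at most $\varepsilon$. Then choose a polynomial $N$ that does the same for the first. Rescaling $\varepsilon$ and $\xi$ finishes the proof. ∎

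### S1.7 Proof of Proposition 8

A two-coloring *splits* a set if the set contains both colors. Håstad (2001) proves that, for families of four-element sets and any $\epsilon>0$, it is NP-hard to distinguish families that can be split completely from those in which every coloring splits at most a fraction $7/8+\epsilon$. Take $7/8+\epsilon=8/9$.

Build a finite model with $L$ rounds of two stages. In source $k$, a round starts at state $(C,k)$, where $C$ is a uniformly chosen set. The action selects an element of $C$, which becomes the next state. There the action selects a color, with two actions assigned to each color. The episode survives if the color is $k$, and otherwise enters an absorbing state. Surviving all rounds pays one, and all other rewards are zero. One-hot features make this a linear MDP.

A coloring that splits every set gives a deterministic Markov policy with return one in both sources.

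In the other case, let $p_1,p_2$ be a Markov policy's survival probabilities in one round. If the policy is deterministic, its actions at element states form a coloring, so $p_1+p_2\le1+8/9$. The same bound holds for randomized Markov policies, because $p_1+p_2$ is affine in the action distribution at each state.

Hence $p_1p_2\le(17/18)^2$ in every round, and the returns satisfy
$$
V_1+V_2\le1+V_1V_2\le1+(17/18)^{2L}.
$$
The bound on the sum is preserved by mixtures. Choose $L$ with $(17/18)^{2L}\le2\eta$. ∎

### S1.8 Proof of Corollary 9

Fix a Markov policy $\pi$, an array $\alpha\in\mathcal W^j$ and a source $k\in\mathcal C_j$. At stage $h$, the two backups of the source-$k$ continuation value differ by at most $\Delta_h$. Backward induction gives $|V_\alpha^\pi-V_k^\pi|\le\sum_h\Delta_h$. Therefore
$$
V_{\mathcal W}^\pi\ge\min_kV_k^\pi-\sum_h\Delta_h .
$$
Since $\mathcal W$ contains every source, $\min_kV_k^{\widehat\pi}\ge V_{\mathcal W}^{\widehat\pi}$. Theorem 3 gives both the error bound and the cost. ∎
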